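# Proper Scoring Rules without Moments: Characterization, Entropy, and Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Proper scoring rules are characterized as subtangents of convex functions, provided that they are regular. Regularity requires the honest forecaster's expected score to be finite, and it fails even for the logarithmic score on the class of all densities. We assume only that scores are measurable, never $+\infty$, and almost surely finite for the honest forecaster. A rule is proper in the long run if, on independent observations, no false forecast attains a better long-run average than the true one. For regular rules this is ordinary propriety.

We characterize long-run propriety on every convex class of probability measures. Score differences are automatically integrable between forecasts whose likelihood ratio is bounded above and below. The rule then consists of tangents to a convex function along each segment of the class. The only obstruction to a global real-valued convex entropy is a pole at the end of a segment, and poles do occur. On dominated classes that are closed under bounded reweighting, a jointly measurable long-run proper rule without poles has a Borel entropy exactly when subtracting a function of the outcome makes it regular. The logarithmic score on all densities has a finite, strictly convex entropy, but no Borel one.

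For real-valued rules, long-run propriety on all stationary ergodic sequences excludes poles. If the true forecast merely wins with probability tending to one, a convex representation holds after rescaling and along subsequences, on segments whose endpoints have likelihood ratio bounded above and below.

*Key words and phrases.* Bregman divergence; Consistency; Entropy; Random walk; Scoring rule; Subtangent; Undefined mean.

## 1 Introduction

Probabilistic forecasters are usually compared by adding up scores. A forecaster who quotes the distribution $P$ receives the reward $S(P,\omega)$ when $\omega$ occurs, and the larger total wins. Estimation by maximizing a total score works in the same way. In both settings, the least we can ask is that the true distribution prevail once there are enough data.

The usual way to secure this is through the expected score $S(P,Q)=\int S(P,\omega)\,\mathrm dQ(\omega)$. The rule is *proper* if $S(Q,Q)\ge S(P,Q)$, and *strictly proper* if the inequality is strict for $P\ne Q$. Building on McCarthy (1956), Savage (1971) and Hendrickson and Buehler (1971), Gneiting and Raftery (2004, Theorem 2.1) identified the proper rules on a convex class with the subtangents of the convex function $G(P)=S(P,P)$. We call $G$ the entropy, without changing its sign. Their subtangent inequality involves $\infty-\infty$ when $G(P)$ is infinite, and the journal version (Gneiting and Raftery 2007, Theorem 1) is stated for *regular* rules, for which $S(P,P)$ is finite and $S(P,Q)<\infty$.

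Later characterizations have kept this hypothesis. Frongillo and Kash (2021) removed the convexity of the class, for regular rules. Ovcharov (2015) studied existence and uniqueness for integrable rules, and Waggoner (2021) constructed extended subgradients on finite sample spaces. The survey of Waghmare and Ziegel (2025, Theorem 13) states the regular version. Bect and Zhu (2026) admit infinite entropies of nonnegative losses, in a study of Jensen's inequality.

Yet a comparison of total scores makes sense without expectations, and without regularity the expected scores can be misleading. If they all equal $-\infty$, the rule is proper no matter who wins. Conversely, the true density eventually beats any given rival under the logarithmic score, even if its expected score is undefined. One familiar remedy is to subtract a function of the outcome, as in Huber (1967). We show that this cannot repair the logarithmic score. Another is to assume that score differences have expectations. This leaves open whether there are further rules, based on random walks that drift to infinity although their mean is undefined (Kesten 1970; Erickson 1973).

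We give a characterization that needs no integrability assumption. Section 2 contains the main results, Theorems 2.5 and 2.7, which reduce to the theorem of Gneiting and Raftery for regular rules. They also show that undefined means of score differences can arise only at the ends of segments. Section 3 identifies the reach of the regular theory, on dominated classes closed under bounded reweighting, in terms of the measurability of the entropy. Section 4 considers dependent observations and convergence in probability. For the latter we obtain a necessary condition only. Two technical lemmas are proved in the appendix.

## 2 Characterization of scoring rules that are proper in the long run

Let $(\Omega,\mathcal A)$ be a measurable space and $\mathcal P$ a class of probability measures on it, convex unless stated otherwise. A *scoring rule* is a function $S:\mathcal P\times\Omega\to[-\infty,\infty)$ such that $S_P=S(P,\cdot)$ is measurable and $P$-almost surely finite for every $P$. It is *regular* if $S_P\in L^1(P)$ and $S_P^+\in L^1(Q)$ for all $P,Q\in\mathcal P$. Excluding the value $+\infty$ loses no regular rules, since these could take it only on sets that are null for all of $\mathcal P$.

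Two probability measures $P$ and $Q$ are *comparable* if $c^{-1}P\le Q\le cP$ for some finite $c$.

### 2.1 Long-run means

Let $X_1,X_2,\ldots$ be independent with law $Q$. For a measurable $f$ that almost surely omits at least one of the values $\pm\infty$, put
$$\Sigma_nf=f(X_1)+\cdots+f(X_n).$$
If $\Sigma_nf/n$ converges almost surely to a constant in $[-\infty,\infty]$, we call the limit the *long-run mean* $m_Q(f)$. It equals $\int f\,\mathrm dQ$ when $f$ is quasiintegrable, that is, when $f^+$ or $f^-$ is integrable. It may also exist otherwise.

**Definition 2.1** A scoring rule is *proper in the long run* if, for all $P,Q\in\mathcal P$,
$$\liminf_{n\to\infty}\frac1n\,\Sigma_n(S_Q-S_P)\ge0\quad\text{almost surely under }Q.\tag{1}$$
It is *strictly proper in the long run* if, whenever $P\neq Q$, almost surely under $Q$ we have $\Sigma_n(S_Q-S_P)>0$ for all large $n$.

We use the following theorem of Erickson (1973), which makes a result of Kesten (1970) explicit. Suppose that $f$ is real-valued and $\int|f|\,\mathrm dQ=\infty$. Put
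$$A(x)=\int\min(f^+,x)\,\mathrm dQ,\qquad J_Q(f)=\int_{\{f<0\}}\frac{f^-}{A(f^-)}\,\mathrm dQ,\tag{2}$$
with $x/0=\infty$. *If $J_Q(f)<\infty$, then $m_Q(f)=+\infty$. If $J_Q(f)=\infty$, then $\liminf_n\Sigma_nf/n=-\infty$ almost surely.*

**Lemma 2.2**

*(a) If $m_Q(f)$ is finite, then $f\in L^1(Q)$. If $\liminf_n\Sigma_nf/n>-\infty$ almost surely, then $m_Q(f)$ exists. If almost surely $\Sigma_nf>0$ for all large $n$, then $m_Q(f)>0$.*

*(b) If $Q$ and $R$ are comparable and $m_Q(f)$ is infinite, then $m_R(f)=m_Q(f)$.*

*(c) Let $R=(1-t)Q_0+tQ_1$ with $0<t<1$. Then*
$$m_R(f)=(1-t)\,m_{Q_0}(f)+t\,m_{Q_1}(f)$$
*whenever the means on the right exist and are not opposite infinities. If $m_R(f)=-\infty$, and $m_{Q_0}(f)$ exists and exceeds $-\infty$, then $m_{Q_1}(f)=-\infty$.*

*Proof.* (a) A finite limit implies $f(X_n)/n\to0$, and the Borel–Cantelli lemma gives integrability. In the second claim, $f>-\infty$ almost surely. If $Q(f=\infty)>0$, the long-run mean is $+\infty$. Otherwise apply the strong law when $f$ is integrable, and Erickson's theorem when it is not. The third claim follows because a random walk with mean zero either vanishes or oscillates (Feller 1971, Section XII.2).

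(b) By symmetry, suppose that $m_Q(f)=+\infty$. The case $Q(f=\infty)>0$ is clear. Otherwise $f$ is almost surely finite, is integrable under neither measure, and satisfies $J_Q(f)<\infty$. If $c^{-1}Q\le R\le cQ$, then (2) gives $J_R(f)\le c^2J_Q(f)<\infty$.

(c) Generate the sample from $R$ by tossing a coin at each step and taking the next unused term of an independent sample from $Q_0$ or $Q_1$. Then
$$\Sigma_nf=\Sigma^{(0)}_{N_n}f+\Sigma^{(1)}_{n-N_n}f,$$
where $N_n/n\to1-t$ and $n-N_n$ runs through all positive integers. Both claims follow on dividing by $n$. In the second, $f$ is finite $Q_0$-almost surely, so the first sum can be subtracted. ■

By part (a), a rule is proper in the long run if and only if its *divergence*
$$d(P,Q)=m_Q(S_Q-S_P)$$
exists in $[0,\infty]$ for all $P,Q$. Strictness means that $d(P,Q)>0$ for $P\ne Q$. For a regular rule $d(P,Q)=S(Q,Q)-S(P,Q)$, so Definition 2.1 agrees with the usual one.

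The next lemma supplies the integrability that we have not assumed.

**Lemma 2.3** *Let $S$ be proper in the long run on a class that need not be convex. If $P$ and $Q$ are comparable members of the class, then $S_Q-S_P\in L^1(Q)$.*

*Proof.* Otherwise $m_Q(S_Q-S_P)=+\infty$ by Lemma 2.2(a). Part (b) gives $m_P(S_Q-S_P)=+\infty$, that is, $d(Q,P)=-\infty$, a contradiction. ■

To define an entropy we need a substitute for $\int S_P\,\mathrm dP$.

**Lemma 2.4** *There are real numbers $\langle f,Q\rangle$, defined for all probability measures $Q$ and all measurable, $Q$-almost surely finite $f$, that are linear in $f$, affine in $Q$, and equal to $\int f\,\mathrm dQ$ when $f\in L^1(Q)$.*

*Proof.* Consider pairs $(f,\mu)$ of a finite measure $\mu$ and a $\mu$-almost everywhere finite function $f$. Identify $(f,\mu)$ with $(f',\mu')$ if $f\,\mathrm d\mu/\mathrm d\rho=f'\,\mathrm d\mu'/\mathrm d\rho$ almost everywhere for one, and hence every, finite $\rho$ dominating both measures. The classes $f\mu$ form a vector space, in which we add and scale densities with respect to a common $\rho$. The finite signed measures form a subspace, and total mass is a linear functional on it. Extend this functional to the whole space by means of a Hamel basis, and let $\langle f,Q\rangle$ be its value at $fQ$. ■

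### 2.2 The general representation

A *segment* is a family $P_t=(1-t)P_0+tP_1$, $t\in[0,1]$, with distinct $P_0,P_1\in\mathcal P$. A *profile* is a convex function $g:[0,1]\to(-\infty,\infty]$ that is finite on $(0,1)$. It is *strict* if it is strictly convex on $(0,1)$.

A *tangent* of $g$ at $t$ is a real affine function $\ell\le g$ on $[0,1]$ with $\ell(t)=g(t)$. At an endpoint $t\in\{0,1\}$ we also admit the *vertical tangent*, given by $\ell(t)=g(t)$ and $\ell(u)=-\infty$ for $u\ne t$.

**Theorem 2.5** *A scoring rule $S$ on a convex class $\mathcal P$ is (strictly) proper in the long run if and only if there is a function $G:\mathcal P\to\mathbb R$ with the following property. Every segment has a (strict) profile $g$, with $g(t)=G(P_t)$ wherever $g(t)$ is finite, and tangents $\ell_t$ of $g$ at the points $t\in[0,1]$, such that*
$$m_{P_u}\big(S_{P_t}-S_{P_{1/2}}\big)=\ell_t(u)-\ell_{1/2}(u)\qquad\text{for all }t,u\in[0,1].\tag{3}$$
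*Unless $\ell_t$ is vertical, the left-hand side is an absolutely convergent integral. We can choose $G$ so that $G(P)=\int S_P\,\mathrm dP$ whenever $S_P\in L^1(P)$.*

*Proof.* For a given segment, write $M=P_{1/2}$ and $f_t=S_{P_t}-S_M$. Since $P_u\le2M$, the function $S_M$ is finite almost surely under every $P_u$.

Suppose that the representation holds. Given $P\ne Q$, take $P_0=Q$ and $P_1=P$. By (3), $m_Q(f_0)>-\infty$ and $m_Q(f_1)<\infty$. We may therefore subtract, and
$$m_Q(S_Q-S_P)=g(0)-\ell_1(0)\ge0.$$
If equality holds, then $\ell_1$ is real and agrees with $g$ at both endpoints. Convexity then forces $g=\ell_1$, so the profile is not strict. This proves sufficiency in both forms.

Conversely, let $S$ be proper in the long run, and define
$$G(P)=\langle S_P,P\rangle.$$
Fix a segment and put $a(u)=\langle S_M,P_u\rangle$, which is a real affine function of $u$. We claim that
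$$\ell_t(u)=a(u)+m_{P_u}(f_t),\qquad g(t)=\ell_t(t)=a(t)+d(M,P_t)$$
are well defined and have the required properties. Equation (3) will be immediate, since $\ell_{1/2}=a$.

If $f_t\in L^1(M)$, then $f_t$ is integrable under every $P_u$, and $\ell_t$ is real and affine. This is the case for all $t\in(0,1)$ by Lemma 2.3, because $P_t$ and $M$ are comparable.

Suppose that $f_0\notin L^1(M)$. Then $m_M(f_0)=-d(P_0,M)=-\infty$. Lemma 2.2(b) gives $m_{P_u}(f_0)=-\infty$ for $0<u<1$. Since $m_{P_0}(f_0)=d(M,P_0)\ge0$, Lemma 2.2(c) gives the same for $u=1$. Thus $\ell_0$ is vertical. The endpoint $t=1$ is treated in the same way.

Whenever $\ell_t$ is real and affine,
$$g(u)-\ell_t(u)=m_{P_u}(f_u-f_t)=d(P_t,P_u)\ge0.\tag{4}$$
If $t=(1-\lambda)u+\lambda v$ with $u\ne v$ and $0<\lambda<1$, then $t\in(0,1)$, and (4) yields
$$g(t)=(1-\lambda)\ell_t(u)+\lambda\ell_t(v)\le(1-\lambda)g(u)+\lambda g(v).$$
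The inequality is strict if $S$ is strictly proper in the long run. Hence $g$ is a (strict) profile and the $\ell_t$ are tangents.

Finally, if $g(t)$ is finite, then $f_t\in L^1(P_t)$ by Lemma 2.2(a), and
$$g(t)=\langle S_M,P_t\rangle+\langle f_t,P_t\rangle=G(P_t).$$
The last two assertions of the theorem follow from Lemmas 2.2(a) and 2.4. ■

None of the cases allowed on a segment can be dropped, even for real-valued rules.

**Example 2.6** Let $\Omega=(-1,1)\setminus\{0\}$, and let $\mathcal P$ be the segment joining the uniform laws $P_0$ on $(0,1)$ and $P_1$ on $(-1,0)$. Take any profile and any tangents. Put $S(P_t,\omega)=\ell_t(0)$ for $\omega>0$ and $S(P_t,\omega)=\ell_t(1)$ for $\omega<0$, replacing a value $+\infty$ by $\omega^{-2}$ and a value $-\infty$ by $-\omega^{-4}$.

Then $m_{P_u}(S_{P_t})=\ell_t(u)$, so (3) holds. This needs proof only when both replacements are made and $0<u<1$. In that case, apply (2) to $f=-S_{P_t}$. We have $A(x)\ge cx^{3/4}$ for $x\ge1$ and some $c>0$, so $J_{P_u}(f)$ is at most a multiple of $\int_0^1\omega^{-1/2}\,\mathrm d\omega$. Hence $m_{P_u}(S_{P_t})=-\infty$, as required.

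### 2.3 Rules without poles

A rule that is proper in the long run has a *pole* if $d(\tfrac12P+\tfrac12Q,P)=\infty$ for some $P,Q\in\mathcal P$. Equivalently, some profile is infinite at an endpoint.

A function $L:\mathcal P\to[-\infty,\infty)$ *supports* $G$ at $P$ if $L\le G$, $L(P)=G(P)$, and $L(P_t)=(1-t)L(P_0)+tL(P_1)$ for all segments and all $t\in(0,1)$.

**Theorem 2.7** *A scoring rule on a convex class is (strictly) proper in the long run and has no poles if and only if there are a (strictly) convex function $G:\mathcal P\to\mathbb R$ and functions $L_P$ supporting $G$ at $P$ such that*
$$m_Q(S_Q-S_P)=G(Q)-L_P(Q)\qquad\text{for all }P,Q\in\mathcal P.\tag{5}$$
*The function $G$, which we call an entropy of $S$, is unique up to the addition of a real affine function. A rule that is proper in the long run has no poles if $S_Q-S_P$ is $Q$-quasiintegrable for all $P,Q$.*

*Proof.* Suppose that (5) holds. Then $d\ge0$. If $d(P,Q)=0$ with $P\ne Q$, then $L_P$ agrees with $G$ at $P$ and $Q$, so $G$ is affine between them and is not strictly convex. For $M=\frac12P+\frac12Q$, the finiteness of $L_M(M)$ implies that of $L_M(P)$, so there are no poles. Moreover, on any segment and for $0<t<1$,
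$$(1-t)G(P_0)+tG(P_1)-G(P_t)=(1-t)\,d(P_t,P_0)+t\,d(P_t,P_1).$$
The right-hand side depends only on $S$, which proves uniqueness.

Conversely, take $G$ and the profiles from the proof of Theorem 2.5. In the absence of poles every profile is finite, so $G$ is (strictly) convex. Put $L_P(Q)=G(Q)-d(P,Q)$. It remains to show that $L_P$ is affine.

Fix a segment and $t\in(0,1)$, and let $f=S_P-S_{P_t}$. For $i=0,1$, write $f=(S_P-S_{P_i})+(S_{P_i}-S_{P_t})$. By (4),
$$m_{P_i}(f)=-d(P,P_i)+d(P_t,P_i)=L_P(P_i)-\ell_t(i)<\infty.$$
Since $\ell_t(t)=G(P_t)$, Lemma 2.2(c) gives
$$-d(P,P_t)=(1-t)L_P(P_0)+tL_P(P_1)-G(P_t),$$
which is the required identity.

For the last claim, let $M=\frac12P+\frac12Q$. The integral of $S_M-S_P$ under $M$ exists and is nonnegative. Hence $(S_P-S_M)^+$ is integrable under $M$, and therefore under $P$. Thus $d(M,P)<\infty$. ■

For a regular rule, the construction gives $G(P)=S(P,P)$ and $L_P(Q)=\int S_P\,\mathrm dQ$. Theorem 2.7 then says that $G$ is (strictly) convex with subtangent $S_P$ at $P$, which is the theorem of Gneiting and Raftery.

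This covers every rule that is strictly proper in the extended-valued sense of their 2004 report, provided that $\mathcal P$ has more than one member. Indeed, strict inequalities give $S(Q,Q)>-\infty$ and $S(P,Q)<\infty$ for $P\ne Q$. In particular $S(Q,\frac12P+\frac12Q)<\infty$, so $S(Q,Q)<\infty$ and the rule is regular. On the other hand, a rule that is weakly proper only because infinite expected scores tie need not satisfy (1).

When all forecasts are comparable, regularity becomes a conclusion, and the class need not be convex.

**Corollary 2.8** *Let $\mathcal P$ be any class of pairwise comparable probability measures. A scoring rule $S$ is (strictly) proper in the long run if and only if $S(P,\omega)-h(\omega)$ is regular and (strictly) proper for some measurable $h:\Omega\to\mathbb R$.*

*Proof.* Subtracting $h$ does not change score differences, which proves sufficiency. For necessity, fix $R\in\mathcal P$, let $h=S_R$ where this is finite and $h=0$ elsewhere, and apply Lemma 2.3. ■

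The corollary applies, for instance, to the Cauchy location-scale family and to its finite mixtures. On such classes, the characterization of Frongillo and Kash (2021) describes all rules that are proper in the long run, up to a function of the outcome.

## 3 Measurability of the entropy

Lemma 2.4 uses a Hamel basis, and one might hope for a measurable entropy instead. On the usual classes of densities this is possible only when the regular theory already applies.

Call $\mathcal P$ *solid* if it contains every probability measure $Q$ with $Q\le cP$ for some $P\in\mathcal P$ and $c<\infty$. We give $\mathcal P$ the Borel $\sigma$-algebra of the total variation distance.

**Theorem 3.1** *Let $\mathcal P$ be convex, solid and dominated by a $\sigma$-finite measure $\mu$. Let $S$ be proper in the long run and have no poles. If $S$ has a Borel entropy, then $S-h$ is a regular proper scoring rule for some measurable $h:\Omega\to\mathbb R$. The converse holds if $S$ is jointly measurable.*

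*Proof.* For the converse, $G(P)=\int(S_P-h)\,\mathrm dP$ is an entropy. It is Borel because $P\mapsto P(B)$ is continuous for every $B\in\mathcal A$ and the integrand is jointly measurable.

Now let $G$ be a Borel entropy, and fix $P\in\mathcal P$. We first represent $L_P$ by an integral. If $Q\le cP$, then $P$ is a mixture of $Q$, with weight $1/(2c)$, and another member of $\mathcal P$. Hence $L_P(Q)$ is finite. For bounded measurable $\varphi\ge0$ with $z=\int\varphi\,\mathrm dP$, put
$$\Lambda(\varphi)=z\,L_P(\varphi P/z),$$
with $\Lambda(\varphi)=0$ if $z=0$. This functional is real-valued, additive and positively homogeneous.

Let $\varphi_1,\varphi_2,\ldots\ge0$ have a bounded sum. For $I\subseteq\mathbb N$, put $\varphi_I=\sum_{n\in I}\varphi_n$, $z_I=\int(1+\varphi_I)\,\mathrm dP$ and $Q_I=(1+\varphi_I)P/z_I$. Then
$$\Lambda(\varphi_I)=z_I\big(G(Q_I)-d(P,Q_I)\big)-G(P).$$
By dominated convergence, $z_I$ and $Q_I$ depend continuously on $I\in\{0,1\}^{\mathbb N}$. Since $Q_I$ is comparable with $P$, Lemma 2.3 and propriety give
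$$d(P,Q_I)=\sup_R\int(S_R-S_P)\,\mathrm dQ_I,$$
where $R$ runs over the members of $\mathcal P$ comparable with $P$. Each of these integrals is continuous in $I$, so the supremum is lower semicontinuous. Thus $I\mapsto\Lambda(\varphi_I)$ is Borel and finitely additive, and Lemma A.1 yields
$$\Lambda\Big(\sum_n\varphi_n\Big)=\sum_n\Lambda(\varphi_n).\tag{6}$$

In particular, $B\mapsto\Lambda(\mathbf 1_B)$ is a finite signed measure that vanishes on $P$-null sets. Let $T_P\in L^1(P)$ be its density. Applying (6) to the binary expansion of a bounded function gives
$$L_P(Q)=\int T_P\,\mathrm dQ\qquad\text{whenever }Q\le cP.$$

Next, put $h_P=S_P-T_P$, modified on a $P$-null set so as to be real-valued. Let $Q\le cP$, and let $Q'=Q(\,\cdot\mid B)$ with $Q(B)>0$. Then
$$\int(T_Q-T_P)\,\mathrm dQ'=d(P,Q')-d(Q,Q')=\int(S_Q-S_P)\,\mathrm dQ',$$
and all terms are finite. Hence $h_Q=h_P$ almost surely under $Q$. For arbitrary $P,Q\in\mathcal P$ with densities $p,q$, comparison with their midpoint shows that $h_P=h_Q$ holds $\mu$-almost everywhere on $\{p>0,\,q>0\}$.

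A dominated class contains a sequence $(P_j)$ whose common null sets are null for the whole class (Halmos and Savage 1949). Set $h(\omega)=h_{P_j}(\omega)$ for the first $j$ with $p_j(\omega)>0$, and $h(\omega)=0$ if there is none. Then, for every $P$, we have $S_P-h=T_P$ almost surely under $P$, so $S_P-h\in L^1(P)$.

Finally, suppose that $(S_P-h)^+\notin L^1(Q)$, and let $Q'=Q(\,\cdot\mid S_P>h)\in\mathcal P$. Under $Q'$, the function $S_P-h$ has integral $+\infty$ while $S_{Q'}-h$ is integrable. This gives $d(P,Q')=-\infty$, which is impossible. Hence $S-h$ is regular, and therefore proper. ■

**Corollary 3.2** *On the class of all Lebesgue densities on $\mathbb R^m$, there is a real-valued, strictly convex function $G$, with supporting functions $L_P$, such that*
$$\int q\log\frac qp=G(Q)-L_P(Q)\qquad\text{for all }P,Q.\tag{7}$$
*It can be chosen to equal $\int p\log p$ whenever this integral converges absolutely. No function $G$ that admits a representation (7) is Borel.*

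*Proof.* The negative part of $\log(q/p)$ is $Q$-integrable, and the integral is positive for $P\ne Q$. So the logarithmic score is strictly proper in the long run, and Theorem 2.7 and its proof provide $G$.

By Theorem 3.1, it remains to show that no real function $h$ makes $\log p-h$ integrable under every density $p$. Suppose that $h$ does. Choose disjoint sets $B_n$ of finite positive measure, on each of which $h$ is bounded. Let $u_n$ be the uniform density on $B_n$, and put $c_n=\int_{B_n}(\log u_n-h)u_n$. Taking $p=\sum_n\lambda_nu_n$ shows that
$$\sum_n\lambda_n\,|\log\lambda_n+c_n|<\infty$$
for every probability vector $(\lambda_n)$. If $(c_n)$ is bounded, this fails for $\lambda_n$ proportional to $1/(n\log^2(n+1))$. Otherwise it fails for $\lambda_{n_k}=2^{-k}$, where the $n_k$ are distinct and $|c_{n_k}|\ge4^k$. ■

An algebraic extension of Shannon's entropy beyond its domain of convergence has a precedent in Ribe's (1979) quasilinear functional on $\ell^1$.

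Domination cannot be omitted from Theorem 3.1. On all Borel probability measures on $\mathbb R$, consider $S(P,x)=|x|\,\mathbf 1\{P(\{x\})>0\}$. It satisfies (5) with $G=0$ and $L_P(Q)=-\sum_{x:P(\{x\})=0}|x|\,Q(\{x\})$. If $S-h$ were regular, then $|x|-h(x)$ would be integrable under every discrete law, and hence bounded. But then $S_P-h=-h$ would not be integrable under a Cauchy law $P$.

## 4 Other notions of long-run performance

### 4.1 Stationary observations

Forecasts are often evaluated on dependent data. For real-valued rules, allowing for dependence removes both poles and undefined means of score differences.

**Theorem 4.1** *Let $S$ be a real-valued scoring rule on a convex class. The following are equivalent.*

*(a) The condition for (strict) propriety in Definition 2.1 holds for every stationary ergodic sequence $X_1,X_2,\ldots$ with marginal law $Q$.*

*(b) Each $S_Q-S_P$ is $Q$-quasiintegrable, and $\int(S_Q-S_P)\,\mathrm dQ=G(Q)-L_P(Q)$ for a (strictly) convex $G:\mathcal P\to\mathbb R$ with supporting functions $L_P$.*

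*Proof.* Under (b), Theorem 2.7 shows that the integrals are nonnegative, and positive for $P\ne Q$ in the strict case. The ergodic theorem gives (a).

Assume (a). By Theorem 2.7, it suffices to show that $f=S_Q-S_P$ has a $Q$-integrable negative part. Suppose not, and choose integers $1=x_1<x_2<\cdots$ with
$$\int_{\{x_k<f^-\le x_{k+1}\}}f^-\,\mathrm dQ\ge k.$$
Put $\tau=1$ on $\{f\le1\}$ and $\tau=x_{k+1}$ on $\{k<f\le k+1\}$ for $k\ge1$. Define a probability measure by $\mathrm d\nu=c\,\tau^{-1}\mathrm dQ$, where $c$ is the normalizing constant.

Draw independent $Y_j$ from $\nu$, and repeat each $Y_j$ exactly $\tau(Y_j)$ times. The mean block length is $c<\infty$. The stationary version of this process is read off the tower of height $\tau(Y_0)$ over the independent sequence, and is ergodic (Kakutani 1943). Its marginal law is $\tau\nu/c=Q$, and after the initial block it consists of independent blocks as just described.

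The block sums are $F(Y_j)$, where $F=\tau f$, and $F^-=f^-$ is not $\nu$-integrable. Since $\tau\ge x_{k+1}$ on $\{f>k\}$, we have for $x\le x_{k+1}$ that
$$\int\min(F^+,x)\,\mathrm d\nu=c\int\min(f^+,x/\tau)\,\mathrm dQ\le ck.$$
Each set $\{x_k<f^-\le x_{k+1}\}$ therefore contributes at least $1$ to $J_\nu(F)$. By Erickson's theorem, the averages of the block sums have lower limit $-\infty$. The first $j$ blocks have total length asymptotic to $cj$, so $\liminf_n\Sigma_nf/n=-\infty$. This contradicts (a). ■

### 4.2 Winning with probability tending to one

We return to independent observations and weaken the requirement. Call $S$ *weakly consistent* if $\Sigma_n(S_Q-S_P)>0$ with $Q$-probability tending to one, whenever $P\ne Q$.

Lemma 2.3 now fails. On the segment of Example 2.6, take
$$S(P_t,\omega)=-\frac{(t-\mathbf 1\{\omega<0\})^2}{|\omega|}.$$
The weak law for truncated variables (Feller 1971, Section VII.7) gives
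$$\frac{\Sigma_nS_{P_t}}{n\log n}\to-(t-u)^2-u(1-u)$$
in $P_u$-probability. The rule is weakly consistent, although no difference of two distinct scores is integrable. The limit is nevertheless an expected Brier score, and this reflects a general fact.

**Theorem 4.2** *Let $S$ be weakly consistent on a segment with comparable endpoints. There are constants $b_n>0$ such that every subsequence has a further subsequence along which*
$$\frac1{b_n}\,\Sigma_n(S_{P_t}-S_{P_s})\to\ell_t(u)-\ell_s(u)\quad\text{in }P_u\text{-probability}$$
*for all $s,t,u\in[0,1]$. Here the $\ell_t$ are real affine tangents of a convex function $g:[0,1]\to\mathbb R$. They may depend on the subsequence, and the slope of $\ell_1$ exceeds that of $\ell_0$ by one.*

*Proof.* All members of the segment are comparable, so all scores are almost surely finite. Write $f_{st}=S_{P_t}-S_{P_s}$. For $s<t$, let $\beta_n(s,t)$ be a median of $\Sigma_nf_{st}$ under $P_t$ minus a median under $P_s$. For large $n$ the first median is positive and the second is negative, and we put $b_n=\beta_n(0,1)$.

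Fix a finite set $F\subset[0,1]$ containing $0$ and $1$, and let $B_n$ be the maximum of $\beta_n(s,t)$ over $s<t$ in $F$. By Lemma A.2 and comparability,
$$n\int\min(f_{0t}^2/B_n^2,1)\,\mathrm dP_u\to0\qquad\text{for }t\in F,\ u\in[0,1].$$
Define affine functions of $u$ by
$$\lambda_{n,t}(u)=\frac n{B_n}\int_{\{|f_{0t}|\le B_n\}}f_{0t}\,\mathrm dP_u,$$
and let $\sigma_{n,t}$ denote their slopes. Truncation, Chebyshev's inequality and the identity $f_{st}=f_{0t}-f_{0s}$ give
$$\frac{\Sigma_nf_{st}}{B_n}-(\lambda_{n,t}-\lambda_{n,s})(u)\to0\quad\text{in }P_u\text{-probability}.\tag{8}$$
Taking medians at $u=t$ and $u=s$, we obtain for $s<t$ in $F$
$$(\lambda_{n,t}-\lambda_{n,s})(t)\ge-o(1),\qquad(\lambda_{n,t}-\lambda_{n,s})(s)\le o(1),\tag{9}$$
$$(t-s)(\sigma_{n,t}-\sigma_{n,s})=\beta_n(s,t)/B_n+o(1).\tag{10}$$

By (10), the slopes are nondecreasing on $F$ up to $o(1)$. Hence
$$\beta_n(s,t)/B_n\le\sigma_{n,1}-\sigma_{n,0}+o(1)=b_n/B_n+o(1).$$
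Maximizing over $s$ and $t$ shows that $b_n/B_n\to1$. We may therefore repeat the argument with $b_n$ in place of $B_n$. The functions $\lambda_{n,t}$ then do not depend on $F$, and (8)–(10) hold for every fixed pair $s<t$.

Up to terms $o(1)$ for each fixed pair, the slopes are nondecreasing in $t$ and lie in $[0,1]$. By (9) and $\lambda_{n,0}=0$, the intercepts $\lambda_{n,t}(0)$ are, in the same sense, nonincreasing and lie in $[-1,0]$.

We now argue as in Helly's selection theorem. Pass to a subsequence along which slopes and intercepts converge at all rational $t$. By monotonicity they converge at all but countably many $t$, and a second diagonal extraction deals with the rest. Let $\ell_t=\lim_n\lambda_{n,t}$. By (9), the function $g(t)=\ell_t(t)$ equals $\sup_s\ell_s(t)$, so it is convex with tangents $\ell_t$. The remaining assertions follow from (8) and (10). ■

Unlike Theorems 2.5, 2.7 and 4.1, this is not an equivalence, and we do not claim that $g$ is strictly convex.

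## Appendix

The first lemma is a version of a theorem of Christensen (1971). We include a proof for signed set functions, using a description of comeager sets familiar from Talagrand (1980).

**Lemma A.1** *Let $\Phi$ be a real-valued, finitely additive function on the subsets of $\mathbb N$ that is Borel on $\{0,1\}^{\mathbb N}$. Then $\Phi(\mathbb N)=\sum_n\Phi(\{n\})$.*

*Proof.* There are decreasing dense open sets $U_j$ such that the restriction of $\Phi$ to $C=\bigcap_jU_j$ is continuous. Choose consecutive finite intervals $K_j$ partitioning $\mathbb N$, and sets $H_j\subseteq K_j$, such that $I\cap K_j=H_j$ implies $I\in U_j$. This is possible because the finitely many patterns on the earlier coordinates can be treated in turn, extending the pattern on $K_j$ each time. Any set that agrees with $H=\bigcup_jH_j$ on infinitely many $K_j$ belongs to $C$.

Let $E_n$ consist of the integers greater than $n$ that lie in intervals with even index. Both $H\cup E_n$ and $H\setminus E_n$ belong to $C$ and converge to $H\in C$. Hence
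$$\Phi(E_n)=\Phi(H\cup E_n)-\Phi(H\setminus E_n)\to0.$$
The same holds for odd indices, so $\Phi(\{n+1,n+2,\ldots\})\to0$. ■

Kesten and Maller (1994) studied random walks that are positive with probability tending to one. The second lemma shows that opposite signs under two comparable laws force concentration.

**Lemma A.2** *Let $P$ and $Q$ be comparable, and let $f$ be real-valued and measurable. Suppose that $\Sigma_nf>0$ with $Q$-probability tending to one, and $\Sigma_nf<0$ with $P$-probability tending to one. Let $\beta_n$ be a median of $\Sigma_nf$ under $Q$ minus a median under $P$. Then*
$$n\int\min(f^2/\beta_n^2,1)\,\mathrm dQ\to0.$$

*Proof.* Note that $\beta_n>0$ for large $n$. Let $W_n$ be the sum under $Q$ minus an independent sum under $P$. Then $\Pr(W_n>0)\to1$ and $\Pr(W_n\le\beta_n)\ge1/4$. Let $Y=f(X)-f(X')$, with $X,X'$ independent of law $Q$, and let $Z_n$ be a sum of $n$ independent copies of $Y$. We first show that $Z_n/\beta_n\to0$ in probability.

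Write $P=\varepsilon Q+(1-\varepsilon)R$ with $0<\varepsilon<1$, and generate the sample from $P$ by coin tosses. Fix $k\ge32$ and put $r=\lfloor\varepsilon n/(2k)\rfloor$. With probability tending to one, at least $kr$ coins select $Q$. We condition on this event, which changes probabilities by $o(1)$. Grouping the first $kr$ such indices gives
$$W_n=D_1+\cdots+D_k+V,$$
where the terms are independent and each $D_j$ is distributed as $Z_r$. By symmetry, all $2^k$ variables $V\pm D_1\pm\cdots\pm D_k$ have the law of $W_n$. Hence $\Pr(V\le\sum_j|D_j|)\to0$.

Choose $q=q_n\ge0$ with $\Pr(|D_1|\ge q)\ge k^{-2}\ge\Pr(|D_1|>q)$. By independence,
$$k^{-2k}\Pr(V\le kq)\le\Pr\Big(V\le\sum_j|D_j|\Big)\to0.$$
Truncating the symmetric variables $D_j$ at $q$ and applying Chebyshev's inequality gives
$$\Pr(|D_1+\cdots+D_k|>x)\le\frac1k+\frac{kq^2}{x^2}\qquad(x>0).\tag{11}$$
If $q>0$, the choice $x=kq/2$ yields $\Pr(W_n\le kq/2)\le5/k+o(1)$. Since $5/k<1/4$, it follows that $q\le2\beta_n/k$ for large $n$. This is also true if $q=0$. By (11), for every $\delta>0$ and all large $n$,
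$$\Pr(|Z_{kr}|>\delta\beta_n)\le\frac{1+4\delta^{-2}}k.$$

For large $n$, the sum $Z_n$ splits into at most $N=\lceil3/\varepsilon\rceil$ blocks of length at most $kr$. Lévy's inequality gives
$$\limsup_n\Pr(|Z_n|>N\delta\beta_n)\le\frac{2N(1+4\delta^{-2})}k.$$
Letting $k\to\infty$ proves that $Z_n/\beta_n\to0$ in probability.

Let $\psi$ be the characteristic function of $Y$, which is real. Then $\psi(\theta/\beta_n)^n\to1$ uniformly for $\theta\in[0,1]$. By continuity, $\psi(\theta/\beta_n)$ is positive on this interval for large $n$, and so $n(1-\psi(\theta/\beta_n))\to0$ uniformly. Integrating over $\theta$ and using $1-y^{-1}\sin y\ge\frac17\min(y^2,1)$, we obtain
$$n\,E\min(Y^2/\beta_n^2,1)\to0.$$

Since $f$ takes both signs with positive $Q$-probability, $Y$ is not almost surely zero. The bound $\min(Y^2/\beta_n^2,1)\ge\min(Y^2,1)/\max(\beta_n^2,1)$ then shows that $n/\beta_n^2\to0$. If $a$ is a $Q$-median of $f$, the symmetrization inequality $Q(|f-a|\ge x)\le2\Pr(|Y|\ge x)$ gives
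$$n\int\min(f^2/\beta_n^2,1)\,\mathrm dQ\le4n\,E\min(Y^2/\beta_n^2,1)+\frac{2na^2}{\beta_n^2}\to0.\qquad■$$
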